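# On the Limits of Inherent Privacy of Posterior Sampling: A One-Third Law for Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

One draw from the posterior of a logistic regression with a Gaussian prior satisfies Differential Privacy (DP), but the known worst-case bounds use only the prior and do not improve with the sample size $n$. Zhou and Liu left open the problem of obtaining $n$-dependent guarantees from assumptions on the design. We determine how much such assumptions can give. Let $\varepsilon_0$ be their Rényi DP bound for One-Posterior-Sampling (OPS) when one record is added or removed. For every design in every dimension $d$, the worst-case loss is at least $(1-o(1))\varepsilon_0/\log(n/d)$, and a coordinate design attains this value. For continuous covariates, with or without an intercept, the loss does not vanish: it is asymptotically at least $\varepsilon_0/3$. For regular designs, including samples from bounded isotropic log-concave laws in growing dimension, it converges to exactly $\varepsilon_0/3$ under both bounded and unbounded neighboring. On these designs the existing bounds can therefore be improved by factors of twelve and three, respectively, and by no more.

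## 1 Introduction

**Background and Motivation.** A posterior draw is random, and this randomness can protect the records from which the posterior was computed. It is natural to expect the protection to grow with the number of records. Zhou and Liu [1, Section 5.2] confirm this for a Gaussian mean with bounded data, where the Rényi privacy loss is $O(1/n)$.

Their bounds for logistic regression behave differently. With covariates of norm at most $R$ and prior $\mathcal N(0,\tau^2I_d)$, they bound the loss of order $\alpha$ by
$$\varepsilon_0=\alpha R^2\tau^2/2$$
for adding, removing or relabeling a record, and by $4\varepsilon_0$ for replacing one. They attribute the absence of $n$ to a proof that discards the curvature of the likelihood, and leave sharper guarantees under curvature or design assumptions for future work [1, Section 5.1].

We settle this question for design assumptions. The obstacle is that privacy must hold for all labels. Noiseless labels push the posterior outward until the likelihood is almost as flat as the prior, and additional records push it further out.

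**Our Contributions.**

- We prove a lower bound for *every* design. For some labeling, the posterior has variance at least $(1-o(1))\tau^2/\log(n/d)$ in some direction. No design assumption can therefore give a polynomial rate in $n/d$. We also give a matching design.
- We show that continuous covariates leave a loss of at least $\varepsilon_0/3$ in the limit. No smoothness of their density is required.
- We show that one third is exact for regular designs, uniformly in the dimension. The whole privacy profile converges to that of a Gaussian mechanism, and the factor of four between the neighboring relations disappears.

| Design | Add, remove or relabel | Replace |
|---|---|---|
| Any design [1] | $\le\varepsilon_0$ | $\le4\varepsilon_0$ |
| Best possible design (Theorem 4) | $\sim\varepsilon_0/\log(n/d)$ | $\Theta(\varepsilon_0/\log(n/d))$ |
| A well-conditioned design (Example 5) | $\to\varepsilon_0$ | $\to4\varepsilon_0$ |
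| Continuous covariates (Theorem 6) | $\ge\varepsilon_0/3-o(1)$ | $\ge\varepsilon_0/3-o(1)$ |
| Regular designs (Theorem 7) | $\to\varepsilon_0/3$ | $\to\varepsilon_0/3$ |

**Related Work.** The privacy of OPS was studied in [2, 3], and for Lipschitz log-likelihoods with strongly log-concave priors in [4, 5, 6]. Gopi, Lee and Liu [6] prove the optimal comparison with a Gaussian mechanism for that class, which we use in our upper bound. The closest lower bound is due to Geumlek, Song and Chaudhuri [5]. For $d>1$ and each $n$, they exhibit a pair of logistic datasets whose divergence exceeds $(\alpha-1)R^2\tau^2/2$ for large $\alpha$. A design assumption can exclude a particular pair, whereas our bounds apply to every design or to typical ones. Hu et al. [7] obtain vanishing loss for a contaminated likelihood, with high probability over datasets drawn from the model. We keep the likelihood unchanged and allow arbitrary labels.

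For Gaussian and similar covariates, the logistic risk has curvature of order $\|\beta\|^{-3}$ along $\beta$ and $\|\beta\|^{-1}$ across it. This is central to recent analyses of the maximum likelihood estimator [8, 9, 10]. Our condition (R2) is a signed variant of the two-dimensional margin condition of Chardon, Lerasle and Mourtada [10]. Separating the term $\log(1+e^{-|t|})$ from the cost of misclassification follows [9]. Separable data are also studied along gradient descent in [11], and under an increasingly diffuse Gaussian prior in [12]. To our knowledge, both the bound for all designs and the one-third limit are new.

## 2 Preliminaries

Let $\sigma(t)=1/(1+e^{-t})$ and $\ell(t)=-\log\sigma(t)$. A record $(x,y)$ has $\|x\|\le R$ and $y\in\{0,1\}$. Its likelihood is $\sigma(z\cdot\beta)$, where $z=(2y-1)x$. A *design* $X=(x_1,\dots,x_n)$ and a *labeling* $\mathbf y\in\{0,1\}^n$ give the posterior
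$$P\propto e^{-U},\qquad U(\beta)=\frac{\|\beta\|^2}{2\tau^2}+\sum_{i=1}^n\ell(z_i\cdot\beta).$$
One further record $z$ gives $P_z\propto\sigma(z\cdot\beta)P$. In particular $P_0=P$.

Rényi DP [13] bounds $D_\alpha(P\|Q)=(\alpha-1)^{-1}\log\mathbb E_Q(dP/dQ)^\alpha$ over neighboring posteriors, where $\alpha>1$.

**Definition 1 (Privacy loss of a design).** With suprema over all labelings and all $\|z\|,\|z'\|\le R$, let
$$\varepsilon_{\rm unb}(X)=\sup\max\{D_\alpha(P_z\|P),D_\alpha(P\|P_z)\},$$
$$\varepsilon_{\rm lab}(X)=\sup D_\alpha(P_z\|P_{-z}),\qquad \varepsilon_{\rm bdd}(X)=\sup D_\alpha(P_z\|P_{z'}).$$

These correspond to unbounded neighboring, a change of label, and bounded neighboring. A *design assumption* restricts the covariates $X$ of the shared records. The best guarantee it can support is the supremum of the relevant loss over the designs that it admits.

**Definition 2 (Privacy profile).** The profile of a pair $(P,Q)$ is $\delta(\epsilon)=\sup_S\{P(S)-e^\epsilon Q(S)\}$. We write $\delta_\mu$ for the profile of $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$, which defines $\mu$-Gaussian DP [14].

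**Proposition 1 (Order of the neighboring relations).** *For every labeling and every $z$,*
$$D_\alpha(P_z\|P)\le D_\alpha(P_z\|P_{-z}),\qquad D_\alpha(P\|P_z)\le D_\alpha(P_{-z}\|P_z).$$
*Hence $\varepsilon_{\rm unb}\le\varepsilon_{\rm lab}\le\varepsilon_{\rm bdd}$.*

The proof is in Appendix A.1. Throughout, $R$, $\tau$ and $\alpha$ are fixed. Positive constants $c,C$ may depend on them and may change between lines. Except in the proof of Theorem 6, they do not depend on the dimension.

## 3 Lower Bounds on Posterior Variance

By [1], the privacy loss is determined by the posterior fluctuations of the log-likelihood ratio. For a badly misclassified record this ratio is nearly linear in $\beta$. We therefore look for directions in which the posterior stays wide.

### 3.1 The Most Probable Labeling

Let $L=\log(8+n/d)$.

**Theorem 2 (A wide direction exists for every design).** *Let $X$ be any design, let $\mathbf y$ maximize the marginal likelihood $\int e^{-U}$, and let $m=\mathbb E_P\beta$. There is a unit vector $u$ with $u\cdot m\ge0$ and*
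$$\operatorname{Var}_P(u\cdot\beta)\ge\frac{\tau^2}{\min\{L+2\log L+C,\ 2+R\,u\cdot m\}}.$$

The proof is in Appendix A.2. Since no single label flip increases the marginal likelihood, every record has a nonnegative mean margin $a_i$. Along $m$, the curvature contributed by a record is at most $a_i/\|m\|$ times the force that it exerts, and the prior balances the total force. Records with margins well above $L$ contribute little. The argument uses the exact posterior, so it places no restriction on $d$.

### 3.2 A Dilation Inequality

The second tool is the Cramér–Rao inequality for rescalings of $\beta$. It involves only the radial curvature.

**Lemma 3 (Dilation inequality).** *Let $V$ be smooth and strongly convex on $\mathbb R^d$, with bounded Hessian. Under the density proportional to $e^{-V}$, every $u\in\mathbb R^d$ satisfies*
$$\operatorname{Var}(u\cdot\beta)\ge\frac{(\mathbb E\,u\cdot\beta)^2}{d+\mathbb E[\beta^\top\nabla^2V(\beta)\beta]}.$$

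The proof is in Appendix A.3.

## 4 DP Guarantees of OPS with Arbitrary Designs

**Theorem 4 (Logarithmic law).**

1. *For all $n$, $d$ and $X$, some labeling and some record $z$ satisfy $\operatorname{TV}(P_z,P)\ge c/\sqrt L$. In particular, $\varepsilon_{\rm unb}(X)\ge c/L$.*
2. *As $n/d\to\infty$, uniformly in $d$, both $\inf_X\varepsilon_{\rm unb}(X)$ and $\inf_X\varepsilon_{\rm lab}(X)$ equal*
$$(1+o(1))\frac{\varepsilon_0}{\log(n/d)}.$$
*This value is attained by the design that cycles through $Re_1,\dots,Re_d$. That design also has $\varepsilon_{\rm bdd}\le(4+o(1))\varepsilon_0/\log(n/d)$.*

The proof is in Appendix A.4. Even an analyst who chooses all the covariates needs $d\,e^{(1-o(1))k}$ records to reduce the loss to $\varepsilon_0/k$. Part 1 also covers approximate DP: an $(\epsilon,\delta)$ guarantee requires $\epsilon+\delta\ge c/\sqrt L$.

The usual eigenvalue assumption gives no asymptotic improvement at all.

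**Example 5 (A well-conditioned design with no gain).** *Let $d=2$, and take $n/2$ copies each of $(R/2,0)$ and $(3R/4,R/2)$. Then $\sum_ix_ix_i^\top\succeq cnI$, but*
$$\varepsilon_{\rm unb}\to\varepsilon_0,\qquad\varepsilon_{\rm lab}\to\varepsilon_0,\qquad\varepsilon_{\rm bdd}\to4\varepsilon_0.$$

The proof is in Appendix A.5. Thus all three constants for logistic regression in [1] are sharp, even among well-conditioned designs.

## 5 DP Guarantees of OPS with Continuous Covariates

Continuous covariates place records arbitrarily close to a decision boundary. This removes even the logarithmic gain.

### 5.1 Covariates with a Density

**Theorem 6 (The loss does not vanish).** *Fix $d\ge2$, and let the $x_i$ be independent copies of a vector $x$ with $\|x\|\le R$. Suppose that either*

1. *$x$ has a bounded density, or*
2. *the first coordinate of $x$ is a nonzero constant, and the others have a joint density.*

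*Then $\Pr\{\varepsilon_{\rm unb}(X)\ge\varepsilon_0/3-\eta\}\to1$ for every $\eta>0$.*

The proof is in Appendix A.6. The constant has a short explanation. Take $\tau=1$ and label the records by the sign of $u\cdot x_i$. At $\beta=tu$, only records within distance about $1/t$ of the boundary contribute to the loss, so
$$U(tu)\approx t^2/2+An/t$$
for a constant $A$ determined by the covariate law. The minimum is at $t^3=An$, where the second derivative is $1+2An/t^3=3$. Both $n$ and $A$ cancel.

### 5.2 Regular Designs

For a matching upper bound, we must control all labelings and all directions at once.

**Definition 3 (Regular law and discrepancy).** For orthonormal $u,v\in\mathbb R^d$, $d\ge2$, and a constant $K\ge1$, let
$$W(u,v,h)=\{w:\ |u\cdot w|\le h,\ \operatorname{sgn}(u\cdot w)\,v\cdot w\ge1/K\}.$$
A random vector $w$ is *$K$-regular* if $\mathbb Eww^\top\preceq I$ and, for all such $u,v$:

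- **(R1)** $u\cdot w$ has a density $f_u$ with $f_u(0)\le K$ and $|f_u(t)-f_u(0)|\le K|t|$.
- **(R2)** $\Pr\{w\in W(u,v,h)\}\ge h/K$ for $0<h\le1/K$.

The *discrepancy* $\Delta$ of points $w_1,\dots,w_n$ is the supremum of $|n^{-1}\#\{i:w_i\in S\}-\Pr(w\in S)|$ over all slabs $S=\{|u\cdot w|\le h\}$ and all sets $S=W(u,v,h)$.

**Theorem 7 (One-third law).** *Fix $K$. Let $w$ be $K$-regular with $\|\kappa w\|\le R$, and consider designs $x_i=\kappa w_i$. The dimension, the scale $\kappa>0$ and the law of $w$ may depend on $n$. Put $\rho=(n\kappa^2\tau^2)^{1/3}$, and suppose that $\rho\to\infty$ and $\rho\Delta\to0$. Then:*

1. *Each of $\varepsilon_{\rm unb}(X)$, $\varepsilon_{\rm lab}(X)$ and $\varepsilon_{\rm bdd}(X)$ converges to $\varepsilon_0/3=\alpha R^2\tau^2/6$.*
2. *Uniformly in $\|z\|\le R$, both $\sup_{\mathbf y}D_\alpha(P_z\|P)$ and $\sup_{\mathbf y}D_\alpha(P_z\|P_{-z})$ equal $\alpha\|z\|^2\tau^2/6+o(1)$.*
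3. *Under each neighboring relation and for each $\epsilon\ge0$, the worst-case privacy profile converges to $\delta_\mu(\epsilon)$, where $\mu=R\tau/\sqrt3$.*

*If the $w_i$ are independent copies of $w$ and $\rho\to\infty$, then $\rho\Delta\to0$ in probability, and these conclusions hold in probability.*

The proof is in Appendix A.7. We show that no labeling moves the mode asymptotically beyond the radius reached by noiseless labels. Within that radius, the likelihood supplies at least twice the prior's curvature along $\beta$, up to $o(1)$, and diverging curvature across it. A rearrangement inequality rules out flatter mixed directions.

**Example 8 (Log-concave covariates).** *A centered log-concave law with covariance between $\gamma I$ and $I$ is $K$-regular, with $K$ depending only on $\gamma>0$. In particular, Theorem 7 applies whenever $n/d\to\infty$ to covariates drawn uniformly from the ball of radius $R$ or from the cube $[-R/\sqrt d,R/\sqrt d]^d$.*

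The proof is in Appendix A.8. Theorem 7 has three consequences.

**Prior calibration.** At a given asymptotic privacy level, the prior variance can be twelve times the value prescribed by [1] under bounded neighboring, and three times that value under unbounded neighboring. Neither factor can be increased.

**Neighboring relations.** Replacement asymptotically costs no more than removal. Only the radial direction stays wide, and any two misclassified records both push inward along it. Their effects cannot oppose each other.

**Individual records.** Deleting a design point changes $\Delta$ by at most $1/(n-1)$. Part 2 therefore applies to the label of every record already in the design, with limit $\alpha\|x_i\|^2\tau^2/6$. The loss persists for ordinary covariates as well as for outliers.

## 6 Discussion

Zhou and Liu observe that a likelihood curvature $k(n)$ would allow $\tau^{-2}$ to be replaced by $\tau^{-2}+k(n)$ in their bounds. Our results identify the effective value of $k(n)$ for adding or removing a record. It is asymptotically $\tau^{-2}\log(n/d)$ for the best design and $2\tau^{-2}$ for regular designs, and it can be zero for well-conditioned ones. With continuous covariates, a small privacy loss requires a strong prior however many records are collected.

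The upper bounds are conditional on the design. When covariates are public, they are worst-case guarantees for the labels. In Theorems 4 and 6, the differing record may lie anywhere in the ball of radius $R$, as in [1].

Some questions remain. The optimal constant for replacement in Theorem 4 is only located between one and four. Our limits hold for fixed $R\tau$, and numerical calibration would need explicit error terms. Other generalized linear models and non-Gaussian priors may have different limits.

## References

[1] R. Zhou and F. Liu. On inherent privacy of posterior sampling: A unified Rényi-divergence framework. arXiv:2610.19573, 2026.

[2] C. Dimitrakakis, B. Nelson, Z. Zhang, A. Mitrokotsa and B. Rubinstein. Differential privacy for Bayesian inference through posterior sampling. *JMLR*, 2017.

[3] Y.-X. Wang, S. Fienberg and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. *ICML*, 2015.

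[4] K. Minami, H. Arai, I. Sato and H. Nakagawa. Differential privacy without sensitivity. *NeurIPS*, 2016.

[5] J. Geumlek, S. Song and K. Chaudhuri. Rényi differential privacy mechanisms for posterior sampling. arXiv:1710.00892, 2017.

[6] S. Gopi, Y. T. Lee and D. Liu. Private convex optimization via exponential mechanism. arXiv:2203.00263, 2022.

[7] S. Hu, L. Aslett, H. Dai, M. Pollock and G. O. Roberts. Privacy guarantees in posterior sampling under contamination. arXiv:2403.07772, 2024.

[8] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. *Electronic Journal of Statistics*, 2021.

[9] F. Kuchelmeister and S. van de Geer. Finite sample rates for logistic regression with small noise or few samples. arXiv:2305.15991, 2023.

[10] H. Chardon, M. Lerasle and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137, 2024.

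[11] Z. Ji and M. Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

[12] F. Di Gennaro, S. Chakraborty and N. Zhivotovskiy. Efficient logistic regression with mixture of sigmoids. arXiv:2604.02920, 2026.

[13] I. Mironov. Rényi differential privacy. *CSF*, 2017.

[14] J. Dong, A. Roth and W. Su. Gaussian differential privacy. *JRSS B*, 2022.

[15] M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.

[16] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *Journal of Functional Analysis*, 1976.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

[18] T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 2014.

[19] R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.

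[20] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

## Appendix

Replacing $(\beta,x)$ by $(\beta/\tau,\tau x)$ preserves all divergences, so **we take $\tau=1$ in all proofs.**

### A.1 Standard Facts and Proof of Proposition 1

**(F1)** Let $\nu\propto e^{-V}$ on a convex set, with $\nabla^2V\succeq\gamma I$. Every $G$-Lipschitz $f$ satisfies $\log\mathbb Ee^{t(f-\mathbb Ef)}\le t^2G^2/(2\gamma)$ [15].

Suppose the set is $\mathbb R^d$, $\gamma=1$, and $\beta_0$ is the mode. Integration by parts gives $\mathbb E\|\beta-\beta_0\|^2\le\mathbb E[(\beta-\beta_0)\cdot\nabla V]=d$. Hence $\nu\{\|\beta-\beta_0\|>\sqrt d+t\}\le e^{-t^2/2}$. Multiplying the density by $e^{v\cdot\beta}$ moves the mode by at most $\|v\|$.

**(F2)** For $V$ as in Lemma 3, $\mathbb E\nabla V=0$. The Cramér–Rao and Brascamp–Lieb [16] inequalities give
$$(\mathbb E\nabla^2V)^{-1}\preceq\operatorname{Cov}(\beta)\preceq\mathbb E[(\nabla^2V)^{-1}].$$

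**(F3)** Marginals of log-concave laws are log-concave. In dimension one or two, a centered log-concave law with identity covariance has density at most $C$ everywhere and at least $c$ on the ball of radius $c$. Its tails are at most $Ce^{-ct}$. These constants are absolute [17]. In dimension one it follows that the mode is within $C$ standard deviations of the mean.

**(F4)** Suppose that $\nabla^2V,\nabla^2V'\succeq Q\succ0$ and $\|Q^{-1/2}\nabla(V-V')\|\le G$ on a convex set. The densities proportional to $e^{-V}$ and $e^{-V'}$ on that set have profile at most $\delta_G$ and divergence $D_\alpha\le\alpha G^2/2$. This is [6, Theorem 2.1 and Corollary 4.3] after a linear change of variables.

**(F5)** $D_\alpha$ is at least $2\operatorname{TV}^2$, does not increase under post-processing, and is jointly lower semicontinuous under weak convergence. The quantity $e^{(\alpha-1)D_\alpha}$ is convex in each argument [18].

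*Proof of Proposition 1.* Since $\sigma(t)+\sigma(-t)=1$, the measure $P$ is a mixture of $P_z$ and $P_{-z}$. Apply the convexity in (F5). ∎

### A.2 Proof of Theorem 2

All expectations are under $P$. Put
$$t_i=z_i\cdot\beta,\qquad a_i=\mathbb Et_i,\qquad p_i=\mathbb E\sigma(-t_i),\qquad q_i=\mathbb E\sigma'(t_i)\le p_i.$$
Flipping label $i$ multiplies the marginal likelihood by $\mathbb Ee^{-t_i}$, so $\mathbb Ee^{-t_i}\le1$. Using $e^x\ge1+x+x_+^2/2$ and (F3),
$$e^{a_i}\ge\mathbb Ee^{a_i-t_i}\ge1+c\operatorname{Var}(t_i).$$
Since $\operatorname{Var}(t_i)\le R^2$, we obtain $a_i\ge c\operatorname{Var}(t_i)\ge0$.

Let $\Sigma=\operatorname{Cov}(\beta)$ and $H=\mathbb E\nabla^2U=I+\sum_iq_iz_iz_i^\top$. By (F2), $\Sigma\succeq H^{-1}$. If $H$ has an eigenvalue below 2, a corresponding unit eigenvector with the appropriate sign proves the theorem.

Assume now that $H\succeq2I$. The identity $\mathbb E\nabla U=0$ reads $m=\sum_ip_iz_i$. Therefore
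$$\|m\|^2=\sum_ip_ia_i\ge\sum_iq_ia_i\ge c\operatorname{tr}((H-I)\Sigma)\ge c\operatorname{tr}(I-H^{-1})\ge cd/2.\tag{A.1}$$
Take $u=m/\|m\|$, so that
$$u^\top Hu=1+\|m\|^{-2}\sum_iq_ia_i^2.$$
Since $a_i\le R\|m\|$, (A.1) gives $u^\top Hu\le1+R\|m\|$.

For the other bound, let $T=L+2\log L\ge2$. The terms with $a_i\le T$ sum to at most $T\|m\|^2$. By (F1), $q_i\le\mathbb Ee^{-t_i}\le e^{-a_i+R^2/2}$, so each remaining term is at most $CT^2e^{-T}$. Using (A.1) again,
$$u^\top Hu\le1+T+C(n/d)T^2e^{-T}\le L+2\log L+C.$$
Finally, $u^\top\Sigma u\ge u^\top H^{-1}u\ge1/(u^\top Hu)$. ∎

### A.3 Proof of Lemma 3

Let $S=\beta\cdot\nabla V-d$. Integrating the divergence of $\beta ge^{-V}$ gives $\mathbb E[Sg]=\mathbb E[\beta\cdot\nabla g]$. The choices $g=1$, $g=u\cdot\beta$ and $g=S$ give
$$\mathbb ES=0,\qquad\operatorname{Cov}(S,u\cdot\beta)=\mathbb E\,u\cdot\beta,\qquad\mathbb ES^2=d+\mathbb E[\beta^\top\nabla^2V\beta].$$
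Apply Cauchy–Schwarz. ∎

### A.4 Proof of Theorem 4

**Lemma A.1.** *Let $m=\mathbb E_P\beta$ and $g=\sigma(-z\cdot m)z-\sigma(-z'\cdot m)z'$. If $z\cdot\beta$ and $z'\cdot\beta$ have variance at most $s^2$ under $P$, and $s$ is below a constant depending only on $\alpha$, then*
$$D_\alpha(P_z\|P_{z'})=\tfrac\alpha2\operatorname{Var}_P(g\cdot\beta)+O(s^3).$$

*Proof.* Put $\xi_z=z\cdot(\beta-m)$ and $f_z=\ell(z\cdot m)-\ell(z\cdot\beta)$. Then
$$(\alpha-1)D_\alpha(P_z\|P_{z'})=\log\mathbb Ee^{\alpha f_z+(1-\alpha)f_{z'}}-\alpha\log\mathbb Ee^{f_z}+(\alpha-1)\log\mathbb Ee^{f_{z'}}.\tag{A.2}$$
Each exponent $h$ satisfies $|h|\le\alpha(|\xi_z|+|\xi_{z'}|)$. By (F3), $\mathbb E|h|^ke^{|h|}=O(s^k)$ for $k\le3$. Thus
$$\log\mathbb Ee^h=\mathbb Eh+\tfrac12\operatorname{Var}h+O(s^3).$$
Substitution gives $D_\alpha=\frac\alpha2\operatorname{Var}(f_z-f_{z'})+O(s^3)$. Finally, $|f_z-\sigma(-z\cdot m)\xi_z|\le\xi_z^2/8$, and this error has $L^2$ norm $O(s^2)$. The same holds for $z'$. ∎

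**Part 1.** Take the labeling and the vector $u$ from Theorem 2. Let $z=-Ru$ and $s^2=\operatorname{Var}(u\cdot\beta)\le1$. By (F3), for an absolute constant $c_0$, the variable $u\cdot\beta$ falls in each of the intervals
$$u\cdot m+s[-c_0,-c_0/2],\qquad u\cdot m+s[c_0/2,c_0]$$
with probability at least $c$.

As a function of $t=u\cdot\beta$, the log-density $\log(dP_z/dP)$ has derivative $-R\sigma(Rt)$. This is at most $-c$ on $[-c_0,\infty)$, which contains both intervals. Hence the log-density is either at least $cs$ throughout the first interval or at most $-cs$ throughout the second. It follows that
$$\operatorname{TV}(P_z,P)\ge cs,\qquad D_\alpha(P_z\|P)\ge cs^2.\tag{A.3}$$
Theorem 2 gives $s^2\ge c/L$.

**Part 2: lower bound.** Theorem 2 gives $s^2\ge(1-o(1))/L$. If $s\ge L^{-1/4}$, then (A.3) eventually exceeds the required bound. Otherwise Theorem 2 gives $R\,u\cdot m\ge\sqrt L-2$, so $\sigma(-z\cdot m)\to1$. Lemma A.1 with $z'=0$ yields
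$$D_\alpha(P_z\|P)=(1+o(1))\alpha R^2s^2/2\ge(1-o(1))\varepsilon_0/L.$$

**Part 2: upper bound.** For the coordinate design, $P$ is a product measure. Each factor has potential
$$V(b)=b^2/2+k_+\ell(Rb)+k_-\ell(-Rb),\qquad k=k_++k_-=n/d+O(1).$$
By symmetry, assume that its mode $b_0$ is nonnegative. Put $t=Rb_0$ and $M=kR^2\sigma'(t)$.

The equation $V'(b_0)=0$ gives $t\le kR^2\sigma(-t)$, so $M\ge t\sigma(t)$. Also $M\ge kR^2e^{-t}/4$. Use the first bound when $t\ge\log k-2\log\log k$, and the second otherwise. In both cases $M\ge(1-o(1))\log k$, uniformly in the labels.

Since $|(\log\sigma')'|\le1$, we have $V''(b)\ge Me^{-R|b-b_0|}$. By (F2),
$$\operatorname{Var}(b)\le M^{-1}\mathbb Ee^{R|b-b_0|}.$$
By (F1), $\mathbb Ee^{2R|b-b_0|}\le C$, so the variance tends to zero. Then $b-b_0\to0$ in probability by (F3), and uniform integrability gives $\mathbb Ee^{R|b-b_0|}\to1$. Consequently
$$\operatorname{Cov}_P(\beta)\preceq(1+o(1))I/\log(n/d).$$
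Apply Lemma A.1, noting that $g=z$ when $z'=-z$, and that $\|g\|\le2R$ in general. Proposition 1 completes the proof. ∎

### A.5 Proof of Example 5

Write $a=(R/2,0)$, $b=(3R/4,R/2)$ and $k=n/2$. These vectors are linearly independent, which gives the eigenvalue bound. Give every record label one. Fix $\eta\in(0,1)$, and let $z$ be either $0$ or one of $z_\pm=R(-\eta,\pm\sqrt{1-\eta^2})$. Define
$$\nu_z\propto\exp\{-\|\beta\|^2/2-k\ell(a\cdot\beta)+z\cdot\beta\}.$$
This is a product measure. Its second coordinate is normal with variance one and mean equal to the second coordinate of $z$.

At the mode of $\nu_0$, the number $t=a\cdot\beta$ solves $t=kR^2\sigma(-t)/4$, so $t\sim\log k$. By (F1), under each $\nu_z$,
$$a\cdot\beta/\log k\to1,\qquad b\cdot\beta/\log k\to3/2$$
in probability. Hence $k\ell(b\cdot\beta)\to0$ and $z_\pm\cdot\beta\to-\infty$ in probability.

The density of $P_{z_\pm}$ with respect to $\nu_{z_\pm}$ is proportional to $\sigma(-z_\pm\cdot\beta)e^{-k\ell(b\cdot\beta)}$. That of $P$ with respect to $\nu_0$ is proportional to $e^{-k\ell(b\cdot\beta)}$. These functions lie in $[0,1]$ and tend to one in probability. Thus $\operatorname{TV}(P_z,\nu_z)\to0$.

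Applying (F5) to the second coordinate gives
$$\liminf\varepsilon_{\rm unb}\ge(1-\eta^2)\varepsilon_0,\qquad\liminf\varepsilon_{\rm bdd}\ge4(1-\eta^2)\varepsilon_0.$$
Let $\eta\to0$, and use Proposition 1 and the upper bounds of [1]. ∎

### A.6 Proof of Theorem 6

Here and in Appendix A.7 we use the even functions
$$\phi_0(t)=\ell(|t|),\quad\phi_1(t)=|t|\sigma(-|t|),\quad\phi_2(t)=t^2\sigma'(t),\quad\phi_3(t)=\int_{|t|}^\infty2h\sigma'(h)\,dh.$$
They and their derivatives are $O(e^{-|t|/2})$. Integration by parts gives
$$\int_{\mathbb R}\phi_0=\int_{\mathbb R}\phi_1=\frac{\pi^2}6,\qquad\int_{\mathbb R}\phi_2=\frac{\pi^2}3.$$

For a unit vector $u$, let $P^\lambda\propto e^{\lambda u\cdot\beta}P$, with expectation $\mathbb E_\lambda$. Let $\Lambda(\lambda)=\log\mathbb E_Pe^{\lambda u\cdot(\beta-m)}$, where $m=\mathbb E_P\beta$.

**Lemma A.2.** *Consider a sequence of posteriors, unit vectors $u$, and numbers $r\to\infty$ and $s_*\in[c,C]$, with $d=o(r^2)$. Suppose that the mode of $P$ is $s_*ru+o(r)$ and that, uniformly for bounded $\lambda$,*
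$$\mathbb E_\lambda\sum_i\phi_2(x_i\cdot\beta)\le(2s_*^2+o(1))r^2.\tag{A.4}$$
*Then $\Lambda''\ge1/3-o(1)$ uniformly on bounded sets. Moreover, uniformly in $b\in[0,R]$,*
$$D_\alpha(P_{-bu}\|P)\ge\alpha b^2/6-o(1).$$

*Proof.* By (F1), $\mathbb E_\lambda\|\beta-s_*ru\|^2=o(r^2)$. The potential of $P^\lambda$ has the same Hessian as $U$, and
$$\beta^\top\nabla^2U\beta=\|\beta\|^2+\sum_i\phi_2(x_i\cdot\beta).$$
Lemma 3 gives
$$\Lambda''(\lambda)=\operatorname{Var}_\lambda(u\cdot\beta)\ge\frac{s_*^2-o(1)}{3s_*^2+o(1)}.$$

The last claim is trivial along subsequences with $b\to0$, so assume that $b$ is bounded below. Use $\sigma(-t)=e^{-t}\sigma(t)$, and note that $u\cdot\beta\to\infty$ in probability under $P^{-b}$ and $P^{-\alpha b}$. Then (A.2) gives
$$(\alpha-1)D_\alpha(P_{-bu}\|P)=\Lambda(-\alpha b)-\alpha\Lambda(-b)+o(1).$$
The function $\Lambda(\lambda)-(1/6-o(1))\lambda^2$ is convex on $[-\alpha R,0]$ and vanishes at zero. The right side is therefore at least $(\alpha^2-\alpha)b^2/6-o(1)$. ∎

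In the rest of this section, constants may depend on $d$ and on the law of $x$.

**Step 1: choosing a boundary.** We find a unit vector $u$ and a finite measure $\nu$ on $u^\perp$, not supported on a proper subspace, with two properties. First, $\Pr(|u\cdot x|\le h)\le Ch$ for all $h>0$. Second, writing $x_\perp=x-(u\cdot x)u$,
$$r\,\mathbb Eg(r\,u\cdot x,x_\perp)\to\iint g(t,\xi)\,dt\,\nu(d\xi)\qquad(r\to\infty)\tag{A.5}$$
for continuous compactly supported $g$. We use the Lebesgue differentiation theorem for $L^1$-valued functions.

In case 2, write $x=(a,t,x')$, where $a$ is the intercept and $(t,x')$ has density $p$. Choose a Lebesgue point $t_0$ of $t\mapsto p(t,\cdot)$ with $p(t_0,\cdot)\ne0$. Take $u$ proportional to $(-t_0/a,1,0)$, so that $u\cdot x$ is proportional to $t-t_0$. Both properties hold with $\nu$ a positive multiple of the image of $p(t_0,x')\,dx'$ under $x'\mapsto(a,t_0,x')$. This measure spans $u^\perp$.

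In case 1, write $x=(a\cos\theta,a\sin\theta,x')$ with $a\in\mathbb R$ and $\theta\in(0,\pi)$. Let $p_\theta(a,x')$ be the density of $x$ at this point, so that the law is $p_\theta|a|\,da\,dx'\,d\theta$. Choose a Lebesgue point $\theta_0$ of $\theta\mapsto p_\theta\in L^1(|a|\,da\,dx')$ with $p_{\theta_0}\ne0$. Take $u=(-\sin\theta_0,\cos\theta_0,0)$ and $\nu=p_{\theta_0}\,da\,dx'$.

The density is bounded and has bounded support. This gives the first property, and shows that the region $|a|\le\eta$ contributes $O(\eta)$ to both sides of (A.5). On $|a|>\eta$, the integrand vanishes unless $|\theta-\theta_0|\le C/(\eta r)$. There we may replace $p_\theta$ by $p_{\theta_0}$ at cost $o(1)$. Substituting $t=ra\sin(\theta-\theta_0)$ and then letting $\eta\to0$ proves (A.5).

By the first property and truncation, (A.5) extends to all $g$ that are continuous off $\{t=0\}$ and bounded by $Ce^{-c|t|}$ on $\|\xi\|\le R$. Now set $r=n^{1/3}$. For such $g$, the sum $r^{-2}\sum_ig(r\,u\cdot x_i,x_{i\perp})$ has variance $O(r/n)$. It therefore converges in probability to the same limit.

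**Step 2: locating the mode.** Choose the labels so that $z_i=\operatorname{sgn}(u\cdot x_i)x_i$. Put $A=\pi^2\nu(u^\perp)/6$ and $s_*=A^{1/3}$. From $\ell(-t)-\ell(t)=t$ we obtain
$$\int_0^\infty[\ell(st+b)+\ell(st-b)]\,dt=\frac{\pi^2/6+b^2/2}s.$$
For $s>0$ and $v\perp u$, Step 1 now gives, in probability,
$$F_n(s,v):=r^{-2}U(sru+v)\to\frac{s^2}2+\frac As+\frac1{2s}\int(v\cdot\xi)^2\nu(d\xi),$$
$$G_n(s,v):=r^{-2}\sum_i\phi_2(x_i\cdot(sru+v))\to\frac{2A}s.$$
Also $Z_n:=r^{-2}\sum_ie^{-s_*r|u\cdot x_i|/8}$ converges in probability to a constant.

Every subsequence has a further subsequence along which these limits hold almost surely on a countable dense set of $(s,v)$. It suffices to argue along such a subsequence. The $F_n$ are convex, so they converge locally uniformly [19, Theorem 10.8]. Their limit has the unique minimizer $(s_*,0)$. Hence the coordinates $(s,v)$ of the mode converge to $(s_*,0)$.

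**Step 3: verifying (A.4).** On $s\ge s_*/2$, both $G_n$ and its gradient are bounded by $Ce^{R\|v\|}Z_n$. Thus $G_n$ also converges locally uniformly there.

Under $P^\lambda$ with bounded $\lambda$, write $\beta=sru+v$. By (F1), $s\to s_*$ in probability, $\mathbb E_\lambda e^{2R\|v\|}\le C$, and $P^\lambda(s<s_*/2)\le e^{-cr^2}$. Since $G_n\le Cr$ everywhere, uniform integrability gives
$$\mathbb E_\lambda G_n\to2A/s_*=2s_*^2,$$
uniformly for bounded $\lambda$. Apply Lemma A.2 with $b=R$. ∎

### A.7 Proof of Theorem 7

Constants may now depend on $K$. Put
$$r=\rho/\kappa,\qquad A(u)=\pi^2f_u(0)/6,$$
so that $r^2=n/\rho$. Conditions (R1) and (R2) give $c\le A(u)\le C$. They also give $\mathbb E(v\cdot w)^2\ge K^{-4}$ for every unit $v$, so $\kappa^2d\le K^4R^2$. Thus
$$d\le Cr^2/\rho^2=Cn/\rho^3.\tag{A.6}$$

The sets defining $\Delta$ are Boolean combinations of a bounded number of halfspaces, so they form a class of VC dimension $O(d)$. For independent samples, the VC uniform law [20, Section 8.3] gives $\mathbb E\Delta\le C\sqrt{d/n}\le C\rho^{-3/2}$. This proves that $\rho\Delta\to0$ in probability. The rest of the proof is deterministic.

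**Step 1: sums near a boundary.** The map $u\mapsto f_u(0)$ has a modulus of continuity depending only on $K$. Indeed, let $\|u-u'\|=h^3\le1$. Chebyshev's inequality gives
$$\Pr(|u'\cdot w|\le h)\le\Pr(|u\cdot w|\le h+h^2)+h^2.$$
By (R1) and symmetry,
$$|f_u(0)-f_{u'}(0)|\le C\|u-u'\|^{1/3}.\tag{A.7}$$

Let $\beta=sru$ with $u$ a unit vector. The fraction of indices with $|x_i\cdot\beta|\le h$ is
$$\frac{2f_u(0)h}{s\rho}+O\!\left(\frac{h^2}{s^2\rho^2}+\Delta\right).$$
Integrate against $-\phi_j'(h)\,dh$ on $(0,\infty)$, and multiply by $n/r^2=\rho$. For each fixed $s_0>0$, uniformly in $u$ and $s\ge s_0$,
$$r^{-2}\sum_i\phi_j(x_i\cdot sru)=\frac{f_u(0)}s\int_{\mathbb R}\phi_j+o(1),\qquad j=0,1,2,3.\tag{A.8}$$

**Step 2: the Hessian.** We have $\nabla^2U=I+J$, where $J(\beta)=\sum_i\sigma'(x_i\cdot\beta)x_ix_i^\top$ does not depend on the labels. Fix $\eta,M>0$. We claim that eventually, for all unit $u$ and all $s$ in a fixed compact subset of $(0,\infty)$,
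$$J(sru)\succeq\left(\frac{2A(u)}{s^3}-\eta\right)uu^\top+M(I-uu^\top).\tag{A.9}$$
Test against a unit vector $\zeta=au+v$, with $a\ge0$ and $v\perp u$.

Suppose first that $\|v\|\ge\rho^{-1/2}$. At least $n(1/(K\rho)-\Delta)\ge r^2/(2K)$ of the $w_i$ lie in $W(u,v/\|v\|,1/\rho)$. Each has $|x_i\cdot sru|\le s$ and
$$|\zeta\cdot w_i|\ge\|v\|/K-1/\rho\ge\|v\|/(2K).$$
Hence $\zeta^\top J\zeta\ge c\kappa^2r^2\|v\|^2\ge c\rho$, which diverges.

Suppose instead that $\|v\|<\rho^{-1/2}$, so that $\zeta-u=o(1)$. Since $\sigma'$ is even and decreases on $[0,\infty)$, all real $t,t'$ satisfy
$$\sigma'(t)(t'^2-t^2)\ge\int_{|t|}^{|t'|}2h\sigma'(h)\,dh=\phi_3(t)-\phi_3(t').$$
Apply this with $t=x_i\cdot sru$ and $t'=x_i\cdot sr\zeta$, sum over $i$, and divide by $r^2$. By (A.7) and (A.8), the two sums of $\phi_3$ cancel up to $o(1)$. We obtain
$$s^2\zeta^\top J\zeta\ge2A(u)/s-o(1).$$
Since $a\to1$ and $M\|v\|^2\to0$, this proves (A.9).

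**Step 3: restriction to a ball.** Fix any labeling and any $z,z'$. All estimates in Steps 3 and 4 are uniform in these choices. Let $B$ be the ball of radius $r/\sqrt\rho$ about the mode $\beta_0$ of $P$. By (F1) and (A.6),
$$P(B^c)\le e^{-c\rho}.\tag{A.10}$$
The same bound eventually holds under bounded linear tilts of $P$.

Let $h$ have Lipschitz constant at most $C$ and mean zero under $P$. Then $\mathbb Ee^h\ge1$, and $\mathbb Ee^{2h}\le C$ by (F1). Cauchy–Schwarz gives
$$\mathbb E[e^h\mathbf 1_{B^c}]=o(1),\qquad\log\mathbb E[e^h\mid B]=\log\mathbb Ee^h+o(1),\qquad\mathbb E[h\mid B]=o(1).\tag{A.11}$$
Consequently, conditioning $P_z$ and $P_{z'}$ on $B$ changes each by $o(1)$ in total variation. By (A.2), it changes their Rényi divergence by $o(1)$.

**Step 4: upper bounds.** Fix $\eta\in(0,1/4)$ and put $M=1+1/\eta$. Choose $s_0>0$ so that $2A(u)/s_0^3\ge M+1$ for all $u$. Write $\beta_0=sru$, and let
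$$f(\beta)=\ell(z'\cdot\beta)-\ell(z\cdot\beta),\qquad b=\max\{\|z\|,\|z'\|\}.$$
The potentials of $P_z$ and $P_{z'}$ differ by $f$, and both have Hessian at least $\nabla^2U$. Also $\|\nabla f\|\le2R$.

*Case $s<s_0/2$.* Eventually $B\subset\{\|\beta\|\le s_0r\}$. The matrix $J$ decreases along rays from the origin, so (A.9) at radius $s_0r$ gives $\nabla^2U\succeq\eta^{-1}I$ on $B$. Thus (F4) applies with $G^2=4R^2\eta$.

*Case $s\ge s_0/2$.* Put $t_i=z_i\cdot\beta_0$. The equation $\beta_0\cdot\nabla U(\beta_0)=0$ and (A.8) give
$$s^2=r^{-2}\sum_it_i\sigma(-t_i)\le r^{-2}\sum_i\phi_1(t_i)=A(u)/s+o(1).$$
Hence $s$ is bounded, and $s^3\le A(u)+o(1)$. Every $\beta\in B$ has the form $s'ru'$ with $|s'-s|+\|u'-u\|=o(1)$. By (A.7) and (A.9), eventually on $B$,
$$\nabla^2U\succeq Q:=(3-2\eta)uu^\top+\eta^{-1}(I-uu^\top).$$

The radial derivative of $-\ell(z\cdot\beta)$ is $\sigma(-z\cdot\beta)(z\cdot\beta)/\|\beta\|$. It lies in $[-\|z\|,1/\|\beta\|]$, because $t\sigma(-t)\le1$. The same holds for $z'$. On $B$ we have $\|\beta\|\to\infty$ and $u'-u=o(1)$, so $|u\cdot\nabla f|\le b+o(1)$. Thus (F4) applies with
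$$G^2=\frac{b^2+o(1)}{3-2\eta}+4R^2\eta.$$

Combine both cases with Step 3, and let $\eta\to0$ after taking the limit along the sequence of designs. We obtain
$$D_\alpha(P_z\|P_{z'})\le\alpha\max\{\|z\|,\|z'\|\}^2/6+o(1),$$
and the profile of every such pair is at most $\delta_{R/\sqrt3}(\epsilon)+o(1)$.

In both cases $\nabla^2U\succeq(3-2\eta)I$ on $B$. So (F1) and (A.11) also give, in every unit direction and for every fixed $\lambda$,
$$\Lambda(\lambda)\le\lambda^2/6+o(1).\tag{A.12}$$

**Step 5: Rényi lower bounds.** Let $u$ be any unit vector. Choose the labels so that $z_i\cdot u\ge0$ for all $i$, and put $s_*=A(u)^{1/3}$. By (A.8),
$$r^{-2}U(s_*ru)=3s_*^2/2+o(1).$$
Fix a small $\eta>0$ and consider $\|\beta-s_*ru\|=\eta r$. Write $\beta=sr(u\cos\theta+v\sin\theta)$, where $v\perp u$ is a unit vector, $0\le\theta\le\pi/6$ and $s\ge s_*/2$.

If $\sin\theta\ge\rho^{-1/2}$, consider the at least $r^2/(2K)$ points in $W(u,-v,1/\rho)$. Each has
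$$z_i\cdot\beta\le s(1-\rho\sin\theta/K)\le-c\sqrt\rho,$$
so $r^{-2}U(\beta)\ge c\sqrt\rho$.

If $\sin\theta<\rho^{-1/2}$, then $|s-s_*|=\eta+o(1)$. Using $\ell\ge\phi_0$, (A.7) and (A.8),
$$r^{-2}U(\beta)\ge s^2/2+A(u)/s-o(1)\ge3s_*^2/2+\eta^2/2-o(1).$$
The last inequality holds because $s^2/2+A(u)/s$ is 1-strongly convex with minimizer $s_*$.

Thus $U$ is eventually larger on the whole sphere than at its center. By convexity the mode lies inside. As $\eta$ was arbitrary, $\beta_0=s_*ru+o(r)$.

On $B$, (A.7) and (A.8) now give $r^{-2}\sum_i\phi_2(x_i\cdot\beta)=2s_*^2+o(1)$. Off $B$ this quantity is at most $Cn/r^2=C\rho$. By (A.10) for the tilted measures, (A.4) holds. Also $d=o(r^2)$ by (A.6). Lemma A.2 gives
$$D_\alpha(P_{-bu}\|P)\ge\alpha b^2/6-o(1),$$
uniformly in $u$ and $b\in[0,R]$. Every $z$ has the form $-bu$. Together with Step 4 and Proposition 1, this proves parts 1 and 2.

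**Step 6: the profile lower bound.** Keep the labeling from Step 5. Lemma A.2 and (A.12) give $\Lambda(\lambda)\to\lambda^2/6$ for every $\lambda$. Hence $\xi=u\cdot(\beta-m)$ converges in law to $\mathcal N(0,1/3)$ under $P$, and to $\mathcal N(-R/3,1/3)$ under $P^{-R}$.

We have $P_{-Ru}\propto\sigma(Ru\cdot\beta)P^{-R}$ and $P_{Ru}\propto\sigma(Ru\cdot\beta)P$. The factor $\sigma(Ru\cdot\beta)$ is bounded and tends to one in probability under both $P^{-R}$ and $P$. So $\xi$ has limit $\mathcal N(-R/3,1/3)$ under $P_{-Ru}$, and limit $\mathcal N(0,1/3)$ under both $P$ and $P_{Ru}$.

These normal laws are $R/\sqrt3$ standard deviations apart, and their profile is attained by a half-line. The corresponding event $\{\xi\le t\}$ gives the lower bound $\delta_{R/\sqrt3}(\epsilon)-o(1)$ for each neighboring relation. This proves part 3. ∎

### A.8 Proof of Example 8

Constants here depend only on $\gamma$. For orthonormal $u,v$, the pair $(u\cdot w,v\cdot w)$ is centered and log-concave, with covariance between $\gamma I_2$ and $I_2$. By (F3), its density is at least $c$ on $[-c,c]^2$. Integrating over $(0,h]\times[c/2,c]$ proves (R2) for large $K$.

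Likewise, $f_u\le C$ everywhere and $f_u\ge c$ on $[-c,c]$. The concave function $\log f_u$ is therefore $C$-Lipschitz on $[-c/2,c/2]$. This proves (R1) on that interval, and boundedness proves it elsewhere.

The uniform laws on the ball and the cube have covariance $\kappa^2I$, with $\kappa^2=R^2/(d+2)$ and $\kappa^2=R^2/(3d)$, respectively. In both cases, $\rho\to\infty$ exactly when $n/d\to\infty$. ∎
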